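# Additive Integrality Gaps for Ring Loading on Mixed and Bidirected Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract** Given a mixed cycle, whose links are undirected or bidirected, and a set of weighted directed hyperedges with one sink each, we ask how far the minimum congestion $OPT$ can exceed its linear programming bound $LP$. Let $W$ be the largest weight. For equal weights, we prove that the supremum of $(OPT-LP)/W$ is exactly $5/4$ on bidirected cycles and exactly $2$ on mixed cycles; on undirected cycles it is known to be $1$. For arbitrary weights, we prove $OPT\le LP+\frac43W$ on bidirected cycles and $OPT\le LP+\frac73W$ on mixed cycles, improving the earlier constants $3/2$ and $5/2$. Finally, we achieve these two bounds, up to an extra $\varepsilon W$, in time polynomial in the input size and $1/\varepsilon$.

**Keywords** Mixed cycle; Ring loading; Integrality gap; LP-rounding; Approximation algorithm

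## 1 Introduction

Ring networks are common in optical communication, and their cost depends on the most congested link. The ring loading problem is to send each weighted request clockwise or counterclockwise so as to minimize the maximum congestion. The standard method rounds a fractional routing and loses a constant multiple of the largest weight $W$. We call the supremum of $(OPT-LP)/W$ over a class of instances its *additive gap*.

For undirected cycles, Schrijver, Seymour and Winkler [6] proved that the additive gap is at most $3/2$, and that it is $1$ for equal weights. Skutella [7] lowered the general bound to $19/14$, Däubel [4] to $13/10$, and recently Unda [8] to $5/4$.

For bidirected cycles, Wilfong and Winkler [10] solved the problem with equal weights in polynomial time, and Becchetti *et al.* [2] gave a polynomial time approximation scheme (PTAS) for arbitrary weights. The best bound on the additive gap that we know of is $3/2$; see Becker *et al.* [3].

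Li, Li, Li and Zhu [5] introduced the mixed cycle, which contains both models, and studied the embedding of directed hyperedges in it. They gave a PTAS for *mixed ring loading*, the version in which each hyperedge has one sink. Their rounding step amounts to an additive error of $\frac52W$, much more than in either pure model.

In this paper, we ask whether mixing the two kinds of links really enlarges the additive gap. We show that it does: mixed cycles with equal weights have a larger gap than either pure model has with arbitrary weights. The new results are in bold.

| Cycle | Equal weights | Arbitrary weights, earlier | Arbitrary weights, here |
|---|---|---|---|
| undirected | 1 [6] | at most 5/4 [8] | |
| bidirected | **exactly 5/4** | at most 3/2 [3] | **between 5/4 and 4/3** |
| mixed | **exactly 2** | at most 5/2 [5] | **between 2 and 7/3** |

Our upper bounds hold link by link and for every fractional routing, so they also apply to links with capacities.

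Section 2 contains the definitions and a normal form. Section 3 determines the gaps for equal weights. Section 4 treats arbitrary weights and gives the algorithm. The last section lists the remaining questions.

## 2 Preliminaries

A *mixed cycle* has nodes $1,\dots,n$, read modulo $n$. At *position* $i$, between nodes $i$ and $i+1$, there is either one undirected link $e_i$ or a pair of opposite directed links $e_i^+,e_i^-$. The cycle is *bidirected* if it has no undirected link. A *request* $j$ is a directed hyperedge with one source, one sink and a weight $w_j>0$. We scale the weights so that $W=1$.

A *fractional routing* sends a fraction $x_j\in[0,1]$ of request $j$ clockwise and the rest counterclockwise. Let $c_i^+$ and $c_i^-$ be the weights passing position $i$ in the two directions. The congestions of $e_i^+$, $e_i^-$ and $e_i$ are $c_i^+$, $c_i^-$ and $c_i^++c_i^-$, respectively. The least maximum congestion over fractional routings is $LP$, and over integer routings it is $OPT$. An integer routing has *error* at most $c$ with respect to $x$ if it exceeds the congestion of $x$ by at most $c$ on every link.

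A request is *split* if $0<x_j<1$. We use the uncrossing step of [3, 6, 10]. Suppose that the clockwise path of a split request $j$ is contained in that of another split request $k$. Move equal amounts of $j$ to the clockwise direction and of $k$ to the counterclockwise direction, until one of them is no longer split. No $c_i^+$ or $c_i^-$ increases. Hence we may assume that the clockwise paths of split requests are not nested. We fix the other requests, and assume that $q\ge1$ split requests remain.

Draw the cycle on $\mathbb R/\mathbb Z$, with no node at $0$. Number the split requests so that their sources satisfy $0<s_1<\dots<s_q<1$, and extend the numbering periodically by $s_{j+q}=s_j+1$. Let $s_j'\in(s_j,s_j+1)$ represent the sink of request $j$. As the paths are not nested, $s_j'$ is strictly increasing in $j$. Linear interpolation of $f(s_j)=s_j'$ gives an increasing homeomorphism $f$ of $\mathbb R$ with
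$$f(t+1)=f(t)+1,\qquad t<f(t)<t+1.$$

Put $u_j=w_jx_j$ and $v_j=w_j(1-x_j)$. A *rounding* is a vector $y$ with $y_j\in\{-u_j,v_j\}$. The *up* step $v_j$ sends request $j$ clockwise, and the *down* step $-u_j$ sends it counterclockwise. For any $y\in\mathbb R^q$, let $S$ be a right-continuous step function with jump $y_j$ at each point of $s_j+\mathbb Z$. It is determined up to an additive constant. Define
$$\delta=\sum_{j=1}^q y_j,\qquad M=\max_t\,\bigl(S(f(t))-S(t)\bigr).$$
Then $S(t+1)=S(t)+\delta$.

**Lemma 1.** A rounding increases the congestion of a directed link by at most $\max\{M,M-\delta\}$, and that of an undirected link by at most $2M-\delta$.

**Proof.** Write the midpoint of position $i$ as $f(t)$. The clockwise paths through it are those with a source in $(t,f(t)]$. So $c_i^+$ changes by $S(f(t))-S(t)$. The other split requests have their counterclockwise paths through position $i$, so $c_i^-$ changes by $S(f(t))-S(t)-\delta$. □

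## 3 Exact Gaps for Equal Weights

In this section all weights are $1$.

The Krylov–Bogolyubov theorem [9] states that a continuous map of a compact metric space to itself has an invariant probability measure. Apply it to $f$ on $\mathbb R/\mathbb Z$, and lift the measure to a periodic measure $\mu$ on $\mathbb R$. Choose $h$ with $h(t')-h(t)=\mu((t,t'])$ for $t\le t'$. By invariance, there is a constant $\rho\in[0,1]$ such that
$$h(t+1)=h(t)+1,\qquad h(f(t))=h(t)+\rho .$$

Let $X=\sum_{j=1}^q x_j$. Following [1, 10], we fix the number of clockwise requests, which turns the rounding problem into a system of difference constraints.

**Lemma 2.** If $|\delta|<1$ and $X+\delta$ is an integer, there is a rounding with sum $\delta$ and $M<1+\rho\delta$.

**Proof.** Let $k=X+\delta$. Choose reals $F_i$ ($i\in\mathbb Z$) with $F_i-F_{i-1}=x_i$, and call $K_i=[s_i,s_{i+1})$ a *cell*. We seek integers $Z_i$ with $Z_{i+q}=Z_i+k$ and
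$$Z_i-Z_{i-1}\le1,\qquad Z_{i-1}-Z_i\le0, \tag{1}$$
$$Z_{i'}-Z_i\le\lceil F_{i'}-F_i+\rho\delta\rceil\quad\text{whenever } f(K_i)\cap K_{i'}\ne\emptyset. \tag{2}$$
Given such integers, $y_i=Z_i-Z_{i-1}-x_i$ is the required rounding, because we may take $S=Z_i-F_i$ on $K_i$.

These are difference constraints in $q$ variables with integer right-hand sides. If they have no integer solution, their constraint graph has a simple negative cycle. This cycle lifts to a chain of constraints through indices $i_0,i_1,\dots,i_L=i_0+\ell q$, where $i_0,\dots,i_{L-1}$ are distinct modulo $q$ and the right-hand sides sum to at most $\ell k-1$.

Suppose that $\kappa$ of these constraints have type (2). Each right-hand side is at least the corresponding difference of $F$, plus $\rho\delta$ for type (2). Hence $\ell X+\kappa\rho\delta\le\ell k-1$, that is,
$$(\ell-\kappa\rho)\,\delta\ge1 .$$
We reach a contradiction by showing $|\ell-\kappa\rho|\le1$.

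If $\kappa=0$, then $|\ell q|\le L\le q$. Otherwise, start the chain with a constraint of type (2). For the $a$-th constraint of that type, choose $t_a\in K_i$ with $f(t_a)\in K_{i'}$, and put $t_{\kappa+1}=t_1+\ell$. Then
$$\ell=h(t_{\kappa+1})-h(t_1)=\kappa\rho+\sum_{a=1}^{\kappa}\bigl(h(t_{a+1})-h(f(t_a))\bigr).$$
From the cell of $f(t_a)$ to the cell of $t_{a+1}$, the chain moves between adjacent cells. So the absolute value of the $a$-th term is at most the measure of the cells on this stretch. All cells on all stretches are distinct modulo $1$, so their total measure is at most $1$. □

**Theorem 1.** With unit weights, every fractional routing can be made integer with error less than $5/4$ on a bidirected cycle, and with error less than $2$ on a mixed cycle.

**Proof.** If $X$ is an integer, apply Lemmas 1 and 2 with $\delta=0$. Otherwise let $\varphi=\lceil X\rceil-X$. The choices $\delta=\varphi$ and $\delta=\varphi-1$ give errors on directed links less than
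$$1+\rho\varphi\qquad\text{and}\qquad 1+(1-\rho)(1-\varphi),$$
respectively. Both numbers are below $2$. Since $\rho(1-\rho)\varphi(1-\varphi)\le1/16$, one of them is at most $5/4$.

On undirected links the error is less than $2+(2\rho-1)\delta$. This is at most $2$ for one of the two choices. □

For the lower bounds, we first remove capacities by adding short requests, a device also used in [4, 7].

**Lemma 3.** Let $0\le\tau\le1$, and give integer capacities to some links of a unit-weight instance. Suppose that a fractional routing leaves slack at least $\tau$ on each of these links, while no integer routing respects all capacities. Then some unit-weight instance on a subdivision of the cycle has $OPT-LP\ge1+\tau$.

**Proof.** Give each remaining link an integer capacity larger than the number of requests, and let $B$ be the largest capacity. Replace every position by $4B+1$ consecutive copies. For each copy of a link of capacity $b$, add $B-b$ unit requests between its ends, in its direction if it is directed. Sending these requests along their own links shows $LP\le B-\tau$.

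Suppose that an integer routing has congestion at most $B$. An added request that goes the long way passes every position but one. Two fixed positions carry at most $4B$ in total, so at most $4B$ added requests go the long way. Every original position therefore has a copy whose added requests all use their own links. The original requests then respect all capacities, a contradiction. Hence $OPT\ge B+1$. □

**Theorem 2.** For every integer $p\ge2$, there are unit-weight instances with $OPT-LP\ge1+\frac{p-2}{4p+2}$ on a bidirected cycle, and with $OPT-LP\ge2-\frac4{2p+1}$ on a mixed cycle. Thus the additive gaps for equal weights are exactly $5/4$ and $2$.

**Proof.** Let $r=2p+1$. Take $3r$ nodes and a request from each node $j$ to node $j+3p$. Divide the positions into classes $0,1,2$ according to their residues modulo $3$. Each class has $r$ positions, and each clockwise path contains $p$ of them. So every routing, with $X=\sum_jx_j$ now summed over all requests, satisfies
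$$\sum_{i\text{ in a class}}c_i^+=pX,\qquad c_i^-=c_i^++3(p+1)-X. \tag{3}$$

We first prescribe fractional parts. Suppose that $r\varphi_a\equiv pX_0\pmod1$ for $a=0,1,2$. We claim that some fractional routing has $X\equiv X_0$, and $c_i^+\equiv\varphi_a$ throughout class $a$, both modulo $1$.

Put $\psi_a=X_0-2\varphi_a$. Since $r-2p=1$, we have $r\psi_a\equiv X_0$ and $p\psi_a\equiv\varphi_a$. Define $F_{3k+a}=k\psi_a$, and let $x_j$ be the fractional part of $F_j-F_{j-1}$. Then $F_{j+3r}-F_j\equiv X_0$, so $x$ has period $3r$ and $X\equiv X_0$. Also $c_i^+\equiv F_i-F_{i-3p}\equiv\varphi_a$ on class $a$. This proves the claim.

Below, $c_i^\pm$ and $X$ refer to this fractional routing. We compare it with an integer routing that sends $X+\delta$ requests clockwise.

*Case 1. The bidirected cycle.* Let $\tau=\frac{p-2}{2r}$ and $\tau'=\frac{p-1}{2r}$. The claim applies with
$$X_0=\tfrac12,\qquad \varphi_0=-\tau,\qquad \varphi_1=\varphi_2=\tfrac12-\tau'.$$
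On class $0$, give $e_i^+$ the capacity $c_i^++\tau$. On class $1$, give $e_i^-$ the capacity $c_i^-+\tau'$. These capacities are integers, and $|\delta|\ge1/2$.

If $\delta\ge1/2$, then by (3) the total clockwise congestion on class $0$ grows by $p\delta>r\tau$. If $\delta\le-1/2$, the total counterclockwise congestion on class $1$ grows by $(p+1)|\delta|>r\tau'$. In both cases some capacity is violated, so Lemma 3 applies with slack $\tau$.

*Case 2. The mixed cycle.* Let classes $0$ and $1$ be undirected, and class $2$ bidirected. The claim applies with
$$X_0=0,\qquad \varphi_0=\tfrac2r,\qquad \varphi_1=\tfrac{p+2}r,\qquad \varphi_2=0.$$
Let $T$ be the integer $3(p+1)-X$. Modulo $2$, the congestion is $T+4/r$ on class $0$ and $T+1+3/r$ on class $1$. Round these congestions up to obtain the capacities. Their parity is constant on each class and differs between the two classes. On class $2$, give $e_i^+$ the capacity $c_i^++1$.

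Suppose that the integer routing respects all capacities. Class $2$ gives $p\delta\le r$, so the integer $\delta$ is at most $2$. By (3), all undirected congestions of an integer routing have the same parity. Hence, on one of the classes $0$ and $1$, every link is at least $1$ below its capacity. The total congestion on that class has fallen by at least $3$. But by (3) it has changed by $(2p-r)\delta=-\delta\ge-2$, a contradiction. Lemma 3 applies with slack $1-4/r$.

Letting $p\to\infty$ and using Theorem 1 gives the last assertion. □

## 4 Rounding for Arbitrary Weights

Reflecting the cycle replaces $f(t)$ by $1-f(-t)$, and hence $f(f(0))$ by $2-f(f(0))$. So we may assume $f(f(0))\le1$. Put $\alpha=f(0)$ and $\beta=f^{-1}(1)$, so that $0<\alpha\le\beta<1$. Let $I_1,I_2,I_3$ be the possibly empty sequences of split requests with sources in $(0,\alpha]$, $(\alpha,\beta]$ and $(\beta,1]$.

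The map $f$ sends $[0,\beta]$ to $[\alpha,1]$, and $[\beta,1]$ to $[1,1+\alpha]$. Therefore
$$M\le N:=\max\Bigl\{\max_{[\alpha,1]}S-\min_{[0,\beta]}S,\ \ \delta+\max_{[0,\alpha]}S-\min_{[\beta,1]}S\Bigr\}. \tag{4}$$
By Lemma 1, the errors of a rounding on bidirected and on mixed cycles are at most
$$D(y)=\max\{N,N-\delta\}\quad\text{and}\quad U(y)=\max\{N,N-\delta,2N-\delta\},$$
respectively.

The function $N$ is a maximum of linear forms in $y$, with coefficients in $\{0,1\}$ on $I_1\cup I_3$ and in $\{0,\pm1\}$ on $I_2$. Thus changing one $y_j$ by $\eta$ changes $D$ and $U$ by at most $|\eta|$ if $j\in I_1\cup I_3$, and by at most $3|\eta|$ in any case. Our bounds on $D$ and $U$ use only that $u_j,v_j\ge0$ and $w_j=u_j+v_j\le1$.

A *walk* on a sequence of $k$ requests is a sequence $z_0,\dots,z_k\in[0,1]$. Its *value* is $z_0+z_k$, and its *defect* is
$$\sum_{j=1}^k\operatorname{dist}\bigl(z_j-z_{j-1},\{-u_j,v_j\}\bigr).$$
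A walk of defect $0$ is *exact*; exact walks are the patterns of [7] in a strip of width $1$. Since $w_j\le1$, there is an exact walk with any given start, and one with any given end.

### 4.1 Bidirected cycles

We shall join two exact walks. The following lemma makes their ends fit.

**Lemma 4.** Let $R,R'\subseteq[0,3]^2$ be closed sets, each of which projects onto $[0,3]$ in both coordinates. Then there are $(a,b)\in R$ and $(a',b')\in R'$ with
$$|a-a'|\le1,\qquad |b-b'|\le1,\qquad a'+b'\le a+b+1 .$$

**Proof.** Call two points *near* if they differ by at most $1$ in each coordinate. If the lemma fails, then for near points $(a,b)\in R$ and $(a',b')\in R'$,
$$a'+b'>a+b+1,\quad\text{and in particular } a'>a \text{ and } b'>b. \tag{5}$$
Property (5) is preserved by exchanging the coordinates. It is also preserved by the operation $\Phi$ that replaces $(R,R')$ by $\bigl((3,3)-R',\,(3,3)-R\bigr)$.

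Choose $(1,P_1),(2,P_2)\in R$ and $(1,Q_1),(2,Q_2)\in R'$. By (5), each of $|P_1-Q_1|$, $|P_2-Q_1|$ and $|P_2-Q_2|$ exceeds $1$. Also $|P_1-P_2|>1$. Otherwise a point of $R'$ at height $\min\{P_1,P_2\}$ would be near $(1,P_1)$ or $(2,P_2)$, contrary to (5). A point of $R$ at height $\max\{Q_1,Q_2\}$ shows in the same way that $|Q_1-Q_2|>1$.

So each of the triples $\{P_1,P_2,Q_1\}$ and $\{Q_2,P_2,Q_1\}$ has one member in each of $[0,1)$, $(1,2)$ and $(2,3]$. By (5), there are three possibilities for the central square $[1,2]^2$:

- $Q_1\in(1,2)$, and the square meets $R'$ but not $R$.
- $P_2\in(1,2)$, and the square meets $R$ but not $R'$.
- $P_1,Q_2\in(1,2)$, and the square meets both sets.

The descriptions by the square show that exchanging coordinates preserves each possibility. They also show that $\Phi$ swaps the first two and preserves the third. Two cases remain.

*Case 1. $Q_1\in(1,2)$.* A point of $R$ with first coordinate in $[1,2]$ is not near $(1,Q_1)$, so its height is below $1$ or above $2$. Both kinds occur, as $P_1$ and $P_2$ show. Since $R$ is closed and $[1,2]$ is connected, both kinds occur over a single $s\in[1,2]$. Thus $(s,b_0),(s,b_1)\in R$ with $b_0\le1$ and $b_1\ge2$. Exchanging coordinates gives $t\in[1,2]$ and $(a_0,t),(a_1,t)\in R$ with $a_0\le1$ and $a_1\ge2$.

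Take $(a',b_1-1)\in R'$. It is not near $(s,b_1)$, so $|a'-s|>1$. If $a'<s-1$, it is near $(a_0,t)$, and (5) gives $s+b_1>t+3$. If $a'>s+1$, it is near $(a_1,t)$, and (5) gives $1+b_1>t+a_1$. Either way $s+b_1>t+a_1$. Exchanging coordinates gives the opposite strict inequality, a contradiction.

*Case 2. $P_1,Q_2\in(1,2)$.* Exchanging coordinates shows that $R$ contains a point $(P,1)$ with $1<P<2$. This point is not near $(1,Q_1)$, so $Q_1>2$ and therefore $P_2<1$.

A point of $R$ with first coordinate in $[2,3]$ is not near $(2,Q_2)$, so its height is below $1$ or above $2$. The first kind includes $(2,P_2)$. The second includes any $(a,3)\in R$, since such a point is not near $(1,Q_1)$ and so has $a>2$. As before, there are $s\in[2,3]$ and $(s,b_0),(s,b_1)\in R$ with $b_0\le1$ and $b_1\ge2$. Applying $\Phi$ and exchanging coordinates gives $t\in[0,1]$ and $(a_0,t),(a_1,t)\in R'$ with $a_0\le1$ and $a_1\ge2$.

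The points $(s,b_0)$ and $(a_1,t)$ are near, so (5) gives $s<t+2$. Now take $(a,t+1)\in R$ and $(s-1,b')\in R'$. The first is near neither $(a_0,t)$ nor $(a_1,t)$, so $1<a<2$. The second is near neither $(s,b_0)$ nor $(s,b_1)$, so $1<b'<2$. Both points lie in the central square and hence are near each other. Then (5) gives $s>t+3+a-b'>t+2$, a contradiction. □

**Theorem 3.** There is a rounding with $D(y)\le4/3$. Hence every fractional routing on a bidirected cycle can be made integer with error at most $\frac43W$.

**Proof.** Join an exact walk on $I_1\cup I_2$, from $a$ to $b$, with an exact walk on $I_3$, from $a'$ to $b'$. Put $\lambda=b-a'$ and $\lambda'=b'-a$, so that $\delta=\lambda+\lambda'$. With $S(0)=a$, we have $S\in[0,1]$ on $[0,\beta]$ and $S\in[\lambda,\lambda+1]$ on $[\beta,1]$. By (4), $N\le1+\max\{0,\lambda,\lambda'\}$, and so
$$D(y)\le1+\max\{|\lambda|,\,|\lambda'|,\,-\lambda-\lambda'\}.$$

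Let $R$ consist of the points $3(b,1-a)$ over all choices of the first walk. Let $R'$ consist of the points $3(a',1-b')$ over all choices of the second. Both sets are closed and have full projections. The difference of the two points is $3(\lambda,\lambda')$. Lemma 4 gives walks with $|\lambda|,|\lambda'|\le1/3$ and $\lambda+\lambda'\ge-1/3$. □

### 4.2 Mixed cycles

Undirected links require $\lambda$ and $\lambda'$ to be nearly equal, so we need walks of prescribed value. Let $\theta\ge0$ satisfy $\min\{w_j,1-w_j\}\le\theta$ for all $j$.

The next proof splices greedy walks as in Skutella [7], and its index is a form of Unda's lifted non-crossing invariant [8]. Part (ii) is essentially the bound of [8] for undirected cycles. Part (i) extends the argument to other values.

**Lemma 5.** On any sequence of requests:

(i) for each $\sigma\in[0,1]$, some walk of defect at most $\theta/2$ has value $\sigma$ or $\sigma+1$;

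(ii) some walk of defect at most $\theta/2$ has value $1$.

**Proof.** The empty sequence is trivial, so let its length be $k\ge1$.

(i) Put $g_j=(1-w_j)/2$. A *forward walk* $z$ is built from $z_0$: step $j$ may be up if $z_{j-1}\le u_j+g_j$, and down if $z_{j-1}\ge u_j+g_j$. A *backward walk* $z'$ is built from $z'_k$: step $j$ may be down if $z'_j\le v_j+g_j$, and up if $z'_j\ge v_j+g_j$. Both rules keep the walk in $[0,1]$.

Consider all such pairs with $z_0+z'_k\in\{\sigma,\sigma+1\}$, and put $d_j=z_j-z'_j$. If some $|d_j|\le\theta/2$, we follow $z$ and switch to $z'$ at index $j$, charging $d_j$ to an adjacent step. This gives the required walk. So suppose that $|d_j|>\theta/2$ for all pairs and all $j$.

Call step $j$ *large* if $w_j>\theta$, in which case $g_j\le\theta/2$. We claim that
$$\nu=\mathbf 1[d_j>0]+\#\{\text{large } i\le j: z\text{ steps down}\}+\#\{\text{large } i>j: z'\text{ steps down}\}$$
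does not depend on $j$. Compare $j-1$ with $j$.

- If both walks take the same step, then $d_j=d_{j-1}$ and the sum of the two counts is unchanged.
- If the step is not large, then $|d_j-d_{j-1}|\le\theta$, so the sign of $d$ is unchanged.
- If the step is large, with $z$ up and $z'$ down, then $d_{j-1}\le g_j$ and $d_j\ge-g_j$. So the indicator rises by one and the second count falls by one.
- If the step is large, with $z$ down and $z'$ up, then $d_{j-1}\ge-g_j$ and $d_j\le g_j$. So the indicator falls by one and the first count rises by one.

Taking $j=0$ shows that $\nu$ depends on $z$ only through $z_0$. Taking $j=k$ shows that it depends on $z'$ only through $z'_k$. So we may write $\nu(z_0,z'_k)$.

The level sets of $\nu$ are closed. Indeed, along a convergent sequence we may pass to a subsequence with fixed up and down choices. The limits are again a forward and a backward walk, and they have $d_0\ne0$. As $\nu$ takes finitely many values, it is constant on each of the segments $z_0+z'_k=\sigma$ and $z_0+z'_k=\sigma+1$. Hence
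$$\nu(0,\sigma)=\nu(\sigma,0),\qquad \nu(1,\sigma)=\nu(\sigma,1).$$
But $j=0$ gives $\nu(1,\sigma)=\nu(0,\sigma)+1$, and $j=k$ gives $\nu(\sigma,0)=\nu(\sigma,1)+1$. These four equations are inconsistent.

(ii) Let $\omega=w_i$ be the largest weight in the sequence. If $\omega=0$, stay at $1/2$. Otherwise, list requests $i+1,\dots,k$, followed by requests $1,\dots,i-1$ with $u$ and $v$ exchanged. Since $\min\{w_j,\omega-w_j\}\le\theta$, part (i), scaled to $[0,\omega]$, applies to this list. It gives $\zeta_0,\dots,\zeta_{k-1}\in[0,\omega]$ with defect at most $\theta/2$ and value $v_i$ or $v_i+\omega$.

Put $z_j=\zeta_{j-i}$ for $j\ge i$, and $z_j=\omega-\zeta_{k-i+j}$ for $j<i$. Step $i$ equals $\zeta_0+\zeta_{k-1}-\omega\in\{-u_i,v_i\}$, so the defect is unchanged. Also $z_0+z_k=\omega$. Adding $(1-\omega)/2$ to every $z_j$ finishes the proof. □

**Lemma 6.** There is a rounding with $U(y)\le2+\theta$.

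**Proof.** A *head* is a choice of $S$ on $[0,\beta]$ of one of two types.

- Type 1 is a walk on $I_1$, followed by up steps on all of $I_2$. Its defect is that of the walk.
- Type 2 is an exact walk on $I_1\cup I_2$ starting at $0$, in which a possibly empty final part of $I_2$ is replaced by up steps. Its defect is $0$.

The *value* of a head is $\tau=S(0)+S(\beta)$.

Append to a head the steps of a walk on $I_3$ from $a'$ to $b'$. Put $\lambda=S(\beta)-a'$ and $\lambda'=b'-S(0)$. Then
$$\delta=\lambda+\lambda',\qquad |\lambda'|\le1,\qquad \lambda-\lambda'=\tau-(a'+b').$$
We have $S\ge0$ on $[0,\beta]$, $S\le1$ on $[0,\alpha]$, and $\lambda\le S\le1+\lambda$ on $[\beta,1]$. On $[\alpha,\beta]$, a head of type 1 satisfies $S\le S(\beta)\le1+\lambda$. A head of type 2 satisfies $S\le\max\{1,1+\lambda\}$ there, and has $\lambda'\ge0$. For both types, (4) gives $N\le1+\max\{\lambda,\lambda'\}$, so $U\le2+|\lambda-\lambda'|$.

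Now move each step to the nearer of its two legal values. Only steps in $I_1\cup I_3$ change, so the resulting rounding satisfies
$$U(y)\le2+|\tau-(a'+b')|+\text{defect of the head}+\text{defect of the walk on }I_3. \tag{6}$$

Let $Y$ be the set of numbers $\sigma$ for which some head has $|\tau-\sigma|+\text{defect}\le\theta/2$. By (6), it suffices to find a walk on $I_3$ with defect at most $\theta/2$ and value in $Y$. By Lemma 5, it is therefore enough to prove that
$$1\in Y,\qquad\text{or}\qquad \sigma,\ \sigma+1\in Y\ \text{ for some }\sigma\in[0,1]. \tag{7}$$

Take an exact walk on $I_1\cup I_2$ starting at $0$. Let $b$ be its height at the end of $I_1$, and let $\gamma=\sum_{j\in I_2}v_j$.

*Case 1. $b+\gamma>1$.* Turn the down steps in $I_2$ into up steps, one at a time, beginning with the last. This produces heads of type 2 whose values rise from at most $1$ to $b+\gamma$. Two consecutive values satisfy $\tau\le1<\tau+w_j$ for some $j$. If $w_j\le\theta$, one of them is within $\theta/2$ of $1$, so $1\in Y$. Otherwise $1-w_j\le\theta$. Then $\sigma=\tau-(1-w_j)/2$ lies in $[0,1]$, and both $\sigma$ and $\sigma+1$ belong to $Y$.

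*Case 2. $b+\gamma\le1$.* Let $\Sigma$ be the compact set of values of walks on $I_1$ with defect at most $\theta/2$. Heads of type 1 show that $\Sigma+\gamma\subseteq Y$. By Lemma 5(i), the closed sets $\Sigma$ and $\Sigma-1$ cover $[b,1-\gamma]$, and $b\in\Sigma$. If $1-\gamma\in\Sigma$, then $1\in Y$. Otherwise both sets meet this interval, so they share a point $\sigma_0$ of it. Then (7) holds with $\sigma=\sigma_0+\gamma$. □

**Theorem 4.** Every fractional routing on a mixed cycle can be made integer with error at most $\frac73W$.

**Proof.** If no split request has weight in $[1/3,2/3]$, apply Lemma 6 with $\theta=1/3$.

Otherwise we use Skutella's treatment of a medium weight [7]. Shift the numbering cyclically so that $w_q\in[1/3,2/3]$. Take an exact walk on requests $1,\dots,q-1$ starting at $z_0=v_q+(1-w_q)/2$. The two choices of $y_q$ give
$$\delta=z_{q-1}-\tfrac12\pm\tfrac{w_q}2 .$$
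One of them has $|\delta|\le\max\{w_q,1-w_q\}/2\le1/3$. We have $S\in[0,1]$ on $[s_0,s_q)$ and $S\in[\delta,\delta+1]$ on the next period. Hence $M\le1+\max\{0,\delta\}$, and Lemma 1 bounds the error by $2+|\delta|\le7/3$. □

### 4.3 The algorithm

The quantities $D$ and $U$ depend only on $\delta$ and the four extrema in (4), so dynamic programming can minimize them.

***Three-Block Rounding*** *Algorithm*

*Step 1.* Solve the linear program, uncross the split requests, and form $I_1,I_2,I_3$.

*Step 2.* If there is an undirected link and some split request has weight in $[1/3,2/3]$, output the rounding from the second part of the proof of Theorem 4, and stop.

*Step 3.* Round all $u_j$ and $v_j$ down to multiples of $\eta=\varepsilon/(5q)$. Starting from $S(0)=0$, scan the requests in order. Store every attainable tuple consisting of the current height and the four running extrema in (4), with one sequence of choices attaining it.

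*Step 4.* Output the choices of a final tuple that minimizes $D$ if the cycle is bidirected, and $U$ otherwise.

**Theorem 5.** For rational weights and $\varepsilon>0$, the algorithm runs in time polynomial in the input size and $1/\varepsilon$. Its maximum congestion is at most $LP+(\frac43+\varepsilon)W$ on a bidirected cycle, and at most $LP+(\frac73+\varepsilon)W$ on a mixed cycle.

**Proof.** Every stored height is a multiple of $\eta$ in $[-q,q]$, so the number of tuples is polynomial. Step 2 is covered by Theorem 4.

Otherwise, apply Theorem 3, or Lemma 6 with $\theta=1/3+2\eta$, to the data of Step 3. The minimum found is at most $4/3$ or $7/3+2\eta$, respectively. Restoring the true steps changes each $y_j$ by at most $\eta$, and hence changes $D$ and $U$ by at most $3q\eta$. Finally, $2\eta+3q\eta\le\varepsilon$. □

## 5 Conclusion

For requests with one sink and equal weights, the additive gaps of undirected, bidirected and mixed cycles are $1$, $5/4$ and $2$. The mixed example in Theorem 2 explains the last value. Its undirected links overcome a parity obstruction only if the number of clockwise requests grows by at least three, and its directed links forbid that growth.

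For arbitrary weights we have improved the upper bounds to $4/3$ and $7/3$, but we have not determined the gaps. Can unequal weights push the bidirected gap above $5/4$, or the mixed gap above $2$? On undirected cycles, unequal weights are known to increase the gap [7].

## References

[1] J.J. Bartholdi, J.B. Orlin, and H.D. Ratliff. Cyclic scheduling via integer programs with circular ones. *Operations Research*, 28(5), 1074-1085, 1980.

[2] L. Becchetti, M. Di Ianni, and A. Marchetti-Spaccamela. Approximation algorithms for routing and call scheduling in all-optical chains and rings. *Theoretical Computer Science*, 287(2), 429-448, 2002.

[3] J. Becker, Z. Csizmadia, A. Laugier, J. Szabó, and L. Szegő. Balancing congestion for unsplittable routing on a bidirected ring. arXiv:1006.0193, 2010.

[4] K. Däubel. An improved upper bound for the ring loading problem. arXiv:1904.02119, 2019.

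[5] J. Li, W. Li, J. Li, and J. Zhu. Approximation algorithms for embedding a weighted directed hypergraph on a mixed cycle. *The Eighth International Symposium on Operations Research and Its Applications (ISORA'09)*, 2009.

[6] A. Schrijver, P. Seymour, and P. Winkler. The ring loading problem. *SIAM Journal on Discrete Mathematics*, 11(1), 1-14, 1998.

[7] M. Skutella. A note on the ring loading problem. *SIAM Journal on Discrete Mathematics*, 30(1), 327-342, 2016.

[8] F. Unda. An upper bound of $L^*+\frac54D$ for the ring loading problem. arXiv:2612.08877, 2026.

[9] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

[10] G. Wilfong and P. Winkler. Ring routing and wavelength translation. *Proceedings of the Ninth Annual ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 333-341, 1998.
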